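# Sampling recovery in the uniform norm for arbitrary tensor product kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study worst-case recovery in tensor products of $d$ reproducing kernel Hilbert spaces with continuous kernels on compact sets. The error $\varepsilon$ is measured in the uniform norm, relative to the initial error. We assume that the approximation numbers of the factors obey a common polynomial bound, but require neither periodicity nor bounded eigenfunctions. We determine the logarithm of the number of samples needed, up to an explicit remainder, by a formula that involves one factor at a time. For powers of one kernel and fixed $\varepsilon$, this number is $\exp(\mathcal Cd+o(d))$. Here $\mathcal C$ is the largest spectral entropy of a measure supported where the diagonal of the kernel is maximal. For constant diagonal and $\varepsilon<1/\sqrt2$ we also find the term of order $\sqrt d$. Finally, we classify these powers as quasi-polynomially tractable, only weakly tractable, or subject to the curse of dimensionality.

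*Keywords:* sampling recovery, uniform norm, reproducing kernel Hilbert space, least squares, tractability, entropy.

## 1 Introduction

We want to reconstruct a function $f\colon D\to\mathbb C$ in the uniform norm from its values at $n$ nodes. The same nodes have to serve the whole unit ball of a reproducing kernel Hilbert space $H(K)$. Let $g_n$ be the smallest worst-case error achievable with $n$ function values, and $a_n\le g_n$ the smallest one achievable with $n$ linear functionals. We normalize $\max_xK(x,x)=1$ and put
$$
n^{\rm std}(\varepsilon,K):=\min\{n: g_n\le\varepsilon\},\qquad n^{\rm lin}(\varepsilon,K):=\min\{n: a_n\le\varepsilon\}.
$$

Pozharska and Ullrich [21] bounded $g_n$ through the eigenvalues $\lambda_k(\varrho)$ and the Christoffel function belonging to an auxiliary measure $\varrho$. They stressed that $\varrho$ may be chosen freely, and they derived preasymptotic bounds for periodic spaces in high dimensions. After further progress in [6, 10, 16], Neumayer and Ullrich [17] settled the comparison of $g_n$ with $a_n$, see (2.3).

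That comparison does not say how many samples are needed, because $a_n$ itself is not given by a spectrum. In $L_2$ the singular values of a tensor product are products of univariate ones. In the uniform norm one has the lower bound $a_n^2\ge\sum_{k>n}\lambda_k(\varrho)$, with equality for translation invariant kernels on the torus and Haar measure [2, 12, 20]. This identity underlies the results of [5, 6, 11] on the dependence on $d$, and it makes the average case theory of [13, 14] applicable.

Without such symmetry, the natural measure can be useless. For the $d$-th power of the Legendre kernel in [21] and the uniform distribution, the lower bound is exponentially small in $d$ already for $n=0$, although $a_0=1$.

We treat general products $K=K_1\otimes\dots\otimes K_d$ of normalized continuous kernels on compact metric spaces. For $0<\tau<1$ and $L>0$ define
$$
Z_\tau(K_j):=\sup_{\varrho}\sum_k\lambda_k(\varrho)^\tau,\qquad
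\Psi_K(L):=\inf_{0<\tau<1}\frac{\sum_{j=1}^d\log Z_\tau(K_j)+\tau L}{1-\tau}. \tag{1.1}
$$
The supremum runs over the probability measures on the domain of $K_j$.

**Theorem 1.1.** *Let $0<\varepsilon\le\varepsilon_0<1$, $L=\log\varepsilon^{-2}$ and $\Psi=\Psi_K(L)$. Assume that $Z_{\tau_0}(K_j)\le B$ for some $\tau_0<1$ and all $j$. Then*
$$
\Psi-C\Big(L+\sqrt{(\Psi+1)\log(2d)\log(\Psi+2)}\Big)\le\log n^{\rm lin}(\varepsilon,K)\le\log n^{\rm std}(\varepsilon,K)\le\Psi ,
$$
*where $C$ depends only on $\tau_0$, $B$ and $\varepsilon_0$.*

The assumption is equivalent to a common bound $a_n(K_j)\le An^{-r}$ with some $r>0$. Every Hölder continuous kernel on a compact subset of a Euclidean space satisfies such a bound. Under this assumption we also prove the following.

- **The measure.** The product of the maximizers in (1.1) is the right measure for the method of [21]. Plain least squares at random nodes then attains the upper bound, up to logarithmic oversampling and a factor $4$ in the error (Theorem 4.2).
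- **The base of the curse.** For powers of one kernel and fixed $\varepsilon$, $\log n=\mathcal Cd+o(d)$, where $\mathcal C$ is a maximal entropy (Theorem 6.1). For constant diagonal and $\varepsilon<1/\sqrt2$ we obtain the next term (Theorem 6.2).
- **A classification.** For powers of one kernel, tractability is decided by the two functions $K(x,x)$ and $|K(x,x_0)|$, where $x_0$ maximizes the diagonal (Corollary 6.4).

For example, the $d$-th power of $H^1[0,1]$ with its usual norm requires $(1.59\ldots+o(1))^d$ samples. With the equivalent anchored norm, a power of $d$ suffices for each fixed $\varepsilon$.

All results concern the deterministic worst-case error. The lower bounds are on the scale of $\log n$ and do not give sharp logarithmic factors for fixed $d$.

Several tools come from other fields. Lemma 3.1 is an equivalence theorem of Kiefer's type [9]. For finitely many unit vectors, Theorem 3.2 is the additivity property of quantum channels used by Ogawa and Nagaoka [19]. In that case the linear problem is a form of universal quantum compression, for which entropy rates and error exponents go back to [7, 8]. Second order terms for quantum channels appear in [22], and the change of measure in Section 5 follows classical source coding [3]. For periodic kernels, Theorems 6.2 and 6.5 reduce to results of [13, 14]. To our knowledge, Theorem 1.1 and its consequences for general kernels are new.

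**Notation.** Logarithms are natural, and $h(p)=-p\log p-(1-p)\log(1-p)$. Whenever an error $\varepsilon\in(0,1)$ is given, $L=\log\varepsilon^{-2}$. The set of Borel probability measures on $D$, with the weak topology, is $\mathcal P(D)$.

## 2 Reproducing kernel Hilbert spaces

Unless stated otherwise, a kernel is continuous and positive semidefinite on a compact metric space $D$, and $\max_xK(x,x)=1$. With $k_x:=K(\cdot,x)$ we have the standard formula
$$
a_n=\inf_{\dim U\le n}\ \max_{x\in D}\operatorname{dist}(k_x,U),\qquad U\subset H(K). \tag{2.1}
$$
Restricting to spaces $U$ spanned by at most $n$ of the $k_x$ gives $g_n$. The corresponding algorithm is kernel interpolation. Adaptive or nonlinear deterministic algorithms do no better [18, Chapter 4].

For $\varrho\in\mathcal P(D)$ let $W_\varrho=\int k_x\otimes k_x\,d\varrho(x)$. This is $\mathrm{Id}^*\mathrm{Id}$ for $\mathrm{Id}\colon H(K)\to L_2(D,\varrho)$. Its eigenvalues $\lambda_1(\varrho)\ge\lambda_2(\varrho)\ge\dots$ have the sum $\int K(x,x)\,d\varrho\le1$. We denote orthonormal eigenfunctions by $e_k$. By Ky Fan's principle,
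$$
\sum_{k>n}\lambda_k(\varrho)=\min_{\dim U\le n}\int\operatorname{dist}(k_x,U)^2\,d\varrho(x)\le a_n^2 . \tag{2.2}
$$

The inequality of [17] reads
$$
g_m\le\frac{m+1}{m+1-n}\,a_n,\qquad m\ge n . \tag{2.3}
$$
We include a short proof. We may assume $\dim H(K)>m$. Choose $m$ nodes with maximal Gram determinant, and let $k_x$ have distance $P>0$ from their span. Let $G$ be the Gram matrix of all $m+1$ points. By Cramer's rule, every diagonal entry of $G^{-1}$ is at most $P^{-2}$. By (2.2), the $m+1-n$ smallest eigenvalues of $G$ sum to at most $(m+1)a_n^2$. Hence
$$
\frac{m+1}{P^2}\ge\operatorname{tr}G^{-1}\ge\frac{(m+1-n)^2}{(m+1)a_n^2},
$$
which is (2.3).

We shall also use
$$
\sum_{k\ge2}\lambda_k(\varrho)\ge\sum_{k<l}\lambda_k\lambda_l=\frac12\iint\big(K(x,x)K(y,y)-|K(x,y)|^2\big)\,d\varrho\,d\varrho . \tag{2.4}
$$

The map $\varrho\mapsto W_\varrho$ is continuous in the trace norm, so $\varrho\mapsto\lambda(\varrho)\in\ell_1$ is continuous. Hence finitely supported measures suffice in the definition of $Z_\tau$. Note that $Z_\tau\ge1$ and that $Z_\tau$ is nonincreasing in $\tau$. Our regularity condition is
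$$
Z_{\tau_0}(K)<\infty\quad\text{for some }\tau_0\in(0,1). \tag{P}
$$
It follows from $a_n=O(n^{-r})$, because $n\lambda_{2n}\le a_n^2$. The converse follows from Theorem 4.1.

Under (P) we have $\lambda_k(\varrho)\le(Z_{\tau_0}/k)^{1/\tau_0}$. Therefore the series $\sum\lambda_k^\tau$ with $\tau>\tau_0$, $\sum\lambda_k\log\lambda_k$ and $\sum\lambda_k\log^2\lambda_k$ converge uniformly. They are continuous functions on the compact set $\mathcal P(D)$.

## 3 The optimal measure

Let $W$ and $A$ be positive trace class operators with $\ker A\subset\ker W$. Let $(\alpha_i,u_i)$ be the eigenpairs of $A$ with $\alpha_i>0$. Jensen's and Hölder's inequalities give
$$
\operatorname{tr}W^\tau\le\sum_i\langle Wu_i,u_i\rangle^\tau\le\Big(\sum_i\alpha_i^{\tau-1}\langle Wu_i,u_i\rangle\Big)^\tau(\operatorname{tr}A^\tau)^{1-\tau}. \tag{3.1}
$$
Under (P) and for $\tau_0<\tau<1$, the supremum $Z_\tau(K)$ is attained. We call a maximizer *$\tau$-optimal*. For such a measure, a bound of Christoffel type holds automatically.

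**Lemma 3.1.** *If $\varrho$ is $\tau$-optimal, then $W_\varrho$ is injective and*
$$
\sum_k\lambda_k(\varrho)^{\tau-1}|e_k(x)|^2\le Z_\tau(K)\qquad\text{for all }x\in D. \tag{3.2}
$$

*Proof.* Write $W=W_\varrho$ and $Z=Z_\tau(K)$. For $0<p<1$ let $A=(1-p)W+p\,k_x\otimes k_x$. This operator belongs to a probability measure, so $z:=\operatorname{tr}A^\tau\le Z$. Put
$$
y=\sum_i\alpha_i^{\tau-1}\langle Wu_i,u_i\rangle,\qquad y'=\sum_i\alpha_i^{\tau-1}|u_i(x)|^2 .
$$
Then $z=(1-p)y+py'$. By (3.1), $z\le Z\le y^\tau z^{1-\tau}$. Thus $y\ge z$, and so $y'\le z\le Z$.

Since $k_x\perp\ker A$, we obtain $\langle(A+\eta)^{\tau-1}k_x,k_x\rangle\le Z$ for all $\eta>0$. Let $p\to0$ and then $\eta\to0$. This proves (3.2) and shows that every $k_x$ is orthogonal to $\ker W$. ∎

The next result says that correlated measures on a product domain are no better than product measures.

**Theorem 3.2.** *For all kernels $K_1,\dots,K_d$ and $0<\tau<1$,*
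$$
Z_\tau(K_1\otimes\dots\otimes K_d)=\prod_{j=1}^dZ_\tau(K_j).
$$

*Proof.* Product measures give "$\ge$". For the converse assume that the right side $Z$ is finite. Let $\tau<\tau'<1$, choose $\tau'$-optimal measures $\varrho_j$, and put $A=\bigotimes_jW_{\varrho_j}$.

Then $A$ is injective and $\operatorname{tr}A^{\tau'}\le Z$. Multiplying the inequalities (3.2) yields $\sum_i\alpha_i^{\tau'-1}|u_i(\mathbf x)|^2\le Z$ for every point $\mathbf x$ of the product. Integrate this against an arbitrary probability measure $\varrho$ and apply (3.1). We get $\operatorname{tr}W_\varrho^{\tau'}\le Z$. Now let $\tau'\downarrow\tau$. ∎

## 4 Recovery guarantees

Let $K=K_1\otimes\dots\otimes K_d$ and
$$
N_\tau:=\Big(\varepsilon^{-2\tau}\prod_jZ_\tau(K_j)\Big)^{1/(1-\tau)},\qquad\text{so that}\quad\inf_\tau N_\tau=e^{\Psi_K(L)}.
$$
Consider the following rule: as long as some $k_{\mathbf x}$ has distance greater than $\varepsilon$ from the span of those already chosen, add any such $\mathbf x$ as a node. We analyze it by a determinant argument, as is usual for greedy methods [4, 16].

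**Theorem 4.1.** *The rule selects at most $e^{\Psi_K(L)}$ nodes. In particular, $n^{\rm std}(\varepsilon,K)\le e^{\Psi_K(L)}$.*

*Proof.* The Gram matrix $G$ of $n$ selected nodes satisfies $\det G>\varepsilon^{2n}$. The eigenvalues of $G/n$ are the $\lambda_k(\varrho)$ for the uniform measure $\varrho$ on these nodes. By the inequality of arithmetic and geometric means,
$$
Z_\tau(K)\ge n\,\big(n^{-n}\det G\big)^{\tau/n}>n^{1-\tau}\varepsilon^{2\tau}.
$$
Theorem 3.2 gives $n\le N_\tau$ for every $\tau$. ∎

The least squares method of [21] avoids the search over the product domain. It needs only the univariate optimal measures.

**Theorem 4.2.** *Assume the following.*

- *$Z_{\tau_0}(K_j)<\infty$ for all $j$, and $\tau_0<\tau<1$.*
- *$\varrho=\varrho_1\otimes\dots\otimes\varrho_d$, where each $\varrho_j$ is $\tau$-optimal.*
- *$r>1$, $n\ge3$ and $n\ge10\,rN_\tau\log n$.*

*Draw $\mathbf X=(\mathbf x^1,\dots,\mathbf x^n)$ independently from $\varrho$. Let $S_{\mathbf X}f$ be the unweighted least squares fit from $\operatorname{span}\{e_k:\lambda_k(\varrho)>\varepsilon^2/N_\tau\}$. Then, with probability at least $1-3n^{1-r}$,*
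$$
\sup_{\|f\|_{H(K)}\le1}\|f-S_{\mathbf X}f\|_\infty\le4\varepsilon .
$$

*Proof.* Put $N=N_\tau$, $t=\varepsilon^2/N$ and $\eta_k=\lambda_k^{-1/2}e_k$. By Theorem 3.2 the measure $\varrho$ is $\tau$-optimal, and $Z_\tau(K)t^{-\tau}=N$. Hence (3.2) gives
$$
\sum_{\lambda_k>t}|\eta_k(\mathbf x)|^2\le N,\qquad\sum_{\lambda_k\le t}|e_k(\mathbf x)|^2\le\varepsilon^2 .
$$
The rest follows [21]. The first sum has at most $N$ terms. By the matrix Chernoff bound [23], the empirical Gram matrix of these $\eta_k$ is at least $\frac12I$, except with probability $Ne^{-n/(8N)}\le n^{1-r}$.

For independent, identically distributed $y^i\in\ell_2$ with $\|y^i\|\le\varepsilon$ and $\Lambda=\mathbb E\,y^i\otimes y^i$ of norm at most $1$, the inequality of [15] gives
$$
\Big\|\frac1n\sum_iy^i\otimes y^i-\Lambda\Big\|\le\max\Big\{\frac{21\,r\varepsilon^2\log n}{n},\|\Lambda\|\Big\},
$$
except with probability $2^{3/4}n^{1-r}$. Apply it to $y^i=(e_k(\mathbf x^i))_{\lambda_k\le t}$, for which $\|\Lambda\|\le t$.

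Let $f_0$ be the component of $f$ orthogonal to the approximation space. Then $\|f_0\|_\infty\le\varepsilon$ and $\frac1n\sum_i|f_0(\mathbf x^i)|^2\le3.1\,t$. Therefore $\|S_{\mathbf X}f_0\|_\infty^2\le6.2\,Nt=6.2\,\varepsilon^2$. Since $f-S_{\mathbf X}f=f_0-S_{\mathbf X}f_0$, the claim follows. ∎

## 5 Lower bounds

In this section $Z_{\tau_0}(K_j)<\infty$ for all $j$, and $\beta:=\tau_0/(1-\tau_0)$. For a probability vector $q$, a sequence $\lambda=\lambda(\varrho)$ and $M\ge0$ put
$$
\operatorname{Ent}(q)=\sum_kq_k\log\frac1{q_k},\qquad\Delta(q\|\lambda)=\sum_kq_k\log\frac{q_k}{\lambda_k},\qquad\phi_M(t)=t\min\Big\{\log\frac1t,M\Big\}.
$$
We call a family $(\varrho_j,q_j)_{j\le d}$ *$L$-admissible* if the measures are finitely supported and $\sum_j\Delta(q_j\|\lambda(\varrho_j))\le L$.

**Lemma 5.1.** *For $L>0$, $\Psi_K(L)$ is the supremum of $\sum_j\operatorname{Ent}(q_j)$ over all $L$-admissible families.*

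*Proof.* Call the supremum $R(L)$. It is nonnegative and nondecreasing on $[0,\infty)$. With $\beta'=\tau/(1-\tau)$, Gibbs' inequality gives
$$
\operatorname{Ent}(q)-\beta'\Delta(q\|\lambda)=\frac1{1-\tau}\sum_kq_k\log\frac{\lambda_k^\tau}{q_k}\le\frac{\log\sum_k\lambda_k^\tau}{1-\tau},
$$
with equality if $q_k$ is proportional to $\lambda_k^\tau$. Hence
$$
\sup_{L\ge0}\big(R(L)-\beta'L\big)=\frac1{1-\tau}\sum_j\log Z_\tau(K_j).
$$
In particular $R$ is finite. By Legendre duality it remains to show that $R$ is concave.

Associate with $(\varrho,q)$ the finite rank operator $\sigma=\sum q_k\,e_k\otimes e_k$. Then $\operatorname{Ent}(q)=-\operatorname{tr}\sigma\log\sigma$ and $\Delta(q\|\lambda)=\operatorname{tr}\sigma(\log\sigma-\log W_\varrho)$. The first expression is concave in $\sigma$, and the second is jointly convex in $(\sigma,W_\varrho)$; see [1].

Given two families, take the same convex combination of the measures and of the operators $\sigma$ in every coordinate. Let the new $q$ be the decreasing eigenvalue sequence of the new $\sigma$. The trace inequality $\operatorname{tr}\sigma\log W_\varrho\le\sum_kq_k\log\lambda_k(\varrho)$ shows that $\Delta(q\|\lambda)$ is at most the operator expression. This proves concavity. ∎

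**Lemma 5.2.** *Let $\lambda=\lambda(\varrho)$, $\Delta(q\|\lambda)<\infty$ and $\Delta_k=q_k\log(q_k/\lambda_k)-q_k+\lambda_k$.*

(a) *We have $\Delta_k\ge(\sqrt{q_k}-\sqrt{\lambda_k})^2$ and $\Delta(q\|\lambda)=\sum_k\Delta_k+\int(1-K(x,x))\,d\varrho$.*

(b) *For $M\ge0$,*
$$
q_k\log\frac1{q_k}\le\phi_M(q_k)+\beta\Delta_k+(1+\beta)\lambda_k^{\tau_0}e^{-(1-\tau_0)M}.
$$

(c) *If $q$ is nonincreasing, $0<y\le1/4$ and $1-q_1\ge y$, then $\sum_k\phi_M(q_k)\ge yM$ for $M=\log(1/y)$.*

*Proof.* (a) Use $\log u\le u-1$ with $u=\sqrt{\lambda_k/q_k}$, and $\sum\lambda_k=\int K(x,x)\,d\varrho$.

(b) We may assume $0<q_k<e^{-M}$. With $u=\lambda_k^{\tau_0}e^{-(1-\tau_0)M}$,
$$
q_k\log\frac1{q_k}-Mq_k-\beta\Delta_k\le(1+\beta)\,q_k\Big(\log\frac u{q_k}+\tau_0\Big)\le(1+\beta)u .
$$

(c) Let $w=1-q_1$. If $w\le1/2$, the terms with $k\ge2$ contribute at least $w\log(1/w)\ge yM$. Otherwise all $q_k<1/2$, and the sum is at least $\log2$. ∎

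**Lemma 5.3.** *Let $0<\delta<1$ and $M>0$, and let $(\varrho_j,q_j)$ be $(1-\delta)L$-admissible. Put*
$$
\mu=\sum_{j,k}\phi_M(q_{j,k}),\qquad\ell=\log\big(2\delta^{-2}(1+2/L)^2\big).
$$
*Then $\log n^{\rm lin}(\varepsilon,K)\ge\mu-\sqrt{2M\mu\ell}-\ell$.*

*Proof.* We may assume $\mu>0$. Let $n=n^{\rm lin}(\varepsilon,K)$, and regard $Q=\bigotimes q_j$ and $\Lambda=\bigotimes\lambda(\varrho_j)$ as measures on $\mathbb N^d$. Let $T$ index the $n$ largest entries of $\Lambda$. Then $\Lambda(T)\le1$, and $\Lambda(T^c)\le e^{-L}$ by (2.2). With $p=Q(T)$, the log-sum inequality gives
$$
(1-\delta)L\ge\Delta(Q\|\Lambda)\ge(1-p)L-h(p).
$$
Since $h(p)\le2\sqrt p$, we get $\delta L\le(L+2)\sqrt p$. That is, $p\ge2e^{-\ell}$.

Under $Q$, the variables $Y_j=\min\{\log(1/q_{j,k_j}),M\}$ are independent and lie in $[0,M]$. Their sum has mean $\mu$. For $u=\sqrt{2M\mu\ell}$, Chernoff's bound gives $Q(\sum Y_j<\mu-u)\le e^{-\ell}$. Outside this event, each point has $Q$-mass at most $e^{-(\mu-u)}$. Therefore $2e^{-\ell}\le p\le e^{-\ell}+ne^{-(\mu-u)}$. ∎

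*Proof of Theorem 1.1.* The upper bound is Theorem 4.1. For the lower bound take $\delta=1/(\Psi+2)$. Since $Z_\tau\ge1$, we have $\Psi_K((1-\delta)L)\ge(1-\delta)\Psi$. Lemma 5.1 thus provides a $(1-\delta)L$-admissible family with
$$
\Psi-2\le\sum_j\operatorname{Ent}(q_j)\le\Psi .
$$
Choose $M=(1+\beta)\log(2Bd)$. Summing Lemma 5.2(b) over $j$ and $k$ gives
$$
\Psi-2-\beta L-(1+\beta)\le\mu\le\Psi .
$$
By Lemma 5.3,
$$
\log n^{\rm lin}(\varepsilon,K)\ge\Psi-\beta(L+1)-3-\sqrt{2M\Psi\ell}-\ell .
$$
Finally, $\ell\le C(\varepsilon_0)\log(\Psi+2)$. ∎

## 6 The power of standard information in high dimensions

In Sections 6.1 and 6.2, $K$ is a single kernel satisfying (P). We write $n(\varepsilon,d)$ for either $n^{\rm std}(\varepsilon,K^{\otimes d})$ or $n^{\rm lin}(\varepsilon,K^{\otimes d})$; every statement holds for both. By (1.1),
$$
\Psi_{K^{\otimes d}}(L)=d\,\Psi_K(L/d).
$$

### 6.1 The exponential rate

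Let $D_0=\{x:K(x,x)=1\}$. In analogy with channel capacity, put
$$
\mathcal C:=\max_{\varrho\in\mathcal P(D_0)}\operatorname{Ent}(\lambda(\varrho)).
$$

**Theorem 6.1.** *Let $\varepsilon_d\le\varepsilon_0<1$ and $d^{-1}\log\varepsilon_d^{-2}\to E\in[0,\infty)$. Then*
$$
\lim_{d\to\infty}\frac{\log n(\varepsilon_d,d)}d=\begin{cases}\Psi_K(E),&E>0,\\ \Psi_K(0+)=\mathcal C,&E=0.\end{cases}
$$

The case $E=0$ includes every fixed relative error. The case $E=\log m$ covers a fixed absolute error for the kernel $mK$ with $m>1$.

*Proof.* Let $E>0$. The upper bound follows from Theorem 4.1 and the continuity of the concave function $\Psi_K$. For the lower bound, fix $0<\delta<1/2$ and a $(1-2\delta)E$-admissible pair with $\operatorname{Ent}(q)\ge(1-2\delta)\Psi_K(E)-\delta$. Use it in every coordinate. As $q$ is finitely supported, a fixed large $M$ gives $\mu=d\operatorname{Ent}(q)$. For large $d$, Lemma 5.3 yields $\log n\ge d\operatorname{Ent}(q)-O(\sqrt d)$. Let $\delta\to0$.

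For $E=0$, Theorem 1.1 shows that the limit is $\Psi_K(0+)$. Taking $q=\lambda(\varrho)$ with finitely supported $\varrho\in\mathcal P(D_0)$ gives $\Psi_K(0+)\ge\mathcal C$.

Conversely, choose pairs with $\Delta(q^i\|\lambda(\varrho^i))\to0$ and $\operatorname{Ent}(q^i)\to\Psi_K(0+)$. We may assume $\varrho^i\to\varrho$. By Lemma 5.2(a), $\varrho$ is supported in $D_0$ and $q^i\to\lambda(\varrho)$ in $\ell_1$. Since $\phi_M$ is Lipschitz, Lemma 5.2(b) gives
$$
\Psi_K(0+)\le\operatorname{Ent}(\lambda(\varrho))+(1+\beta)Z_{\tau_0}e^{-(1-\tau_0)M}.
$$
Let $M\to\infty$. ∎

If $K(x,x)\equiv1$, then every $\lambda(\varrho)$ is a probability vector. Let $V(\varrho)$ be the variance of $\log(1/\lambda_k)$ under this vector. Let $V$ be the maximum of $V(\varrho)$ over the measures attaining $\mathcal C$, and let $\Phi$ be the standard normal distribution function.

**Theorem 6.2.** *If $K(x,x)\equiv1$ and $0<\varepsilon<1/\sqrt2$, then*
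$$
\log n(\varepsilon,d)=\mathcal Cd+\Phi^{-1}(1-\varepsilon^2)\sqrt{Vd}+o(\sqrt d).
$$

*Proof.* Put $z=\Phi^{-1}(1-\varepsilon^2)>0$.

*Lower bound.* Take $\varrho$ attaining $\mathcal C$ and $V$. Let $X_j$ be independent and equal to $\log(1/\lambda_k)$ with probability $\lambda_k$. By (2.2), for every real $T$,
$$
1-\varepsilon^2\le n(\varepsilon,d)\,e^{-T}+\mathbb P\Big(\sum_jX_j<T\Big).
$$
Take $T=\mathcal Cd+y\sqrt d$ with $y<z\sqrt V$. The central limit theorem, which is trivial if $V=0$, gives $\log n(\varepsilon,d)\ge T-O(1)$.

*Upper bound.* Fix $V'>V$ and $z'>z$. By (P), uniformly in $\varrho$ as $s\downarrow0$,
$$
\log\sum_k\lambda_k^{1-s}=s\operatorname{Ent}(\lambda)+\tfrac12s^2V(\varrho)+O(s^3).
$$
On the compact set where $V(\varrho)\ge(V+V')/2$, the entropy stays a fixed distance below $\mathcal C$. Hence, for small $s$,
$$
\log Z_{1-s}\le s\,\mathcal C+\tfrac12s^2V'. \tag{6.1}
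$$

Set $s=z'/\sqrt{V'd}$ and $T=\mathcal Cd+sV'd$, and fix $0<s_1<1-\tau_0$. Let $W$ and $W'$ belong to a $(1-s)$-optimal and a $(1-s_1)$-optimal measure. Let $(\alpha_k,u_k)$ be the eigenpairs of the injective operator $A=W+d^{-1}W'$. Let $U$ be spanned by the tensor products of the $u_k$ with $\prod_j\alpha_{k_j}\ge e^{-T}$. Then $\dim U\le e^T(\operatorname{tr}A)^d\le e^{T+1}$.

Fix $\mathbf x\in D^d$. Let $X_j$ now be independent and equal to $\log(1/\alpha_k)\ge-1$ with probability $|u_k(x_j)|^2$. Then
$$
\operatorname{dist}(k_{\mathbf x},U)^2=\mathbb P\Big(\sum_jX_j>T\Big).
$$
The function $t\mapsto t^{-s}$ is operator decreasing for $0<s\le1$. So Lemma 3.1 gives
$$
\mathbb Ee^{sX_j}\le Z_{1-s},\qquad\mathbb Ee^{s_1X_j}\le d\,Z_{1-s_1}.
$$

Put $M=3s_1^{-1}\log d$ and $Y_j=\min\{X_j,M\}$. By the second bound, $X_j=Y_j$ for all $j$ except with probability $O(1/d)$. Let $\mu$ and $v^2$ be the mean and variance of $\sum Y_j$.

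An exponential tilt with parameter in $[0,s]$ multiplies the variance of $Y_j$ by at least $\theta:=e^{-s(M+1)}$, and $\theta\to1$. Thus $\log\mathbb Ee^{sY_j}\ge s\,\mathbb EY_j+\frac12\theta s^2\operatorname{Var}Y_j$. Summing over $j$ and using (6.1), we obtain
$$
T-\mu\ge\frac s2\big(V'd+\theta v^2\big)\ge z'\sqrt\theta\,v .
$$

If $v\ge d^{1/4}$, the Berry–Esseen theorem gives
$$
\mathbb P\Big(\sum_jY_j>T\Big)\le1-\Phi(z'\sqrt\theta)+O(Md^{-1/4}).
$$
If $v<d^{1/4}$, Chebyshev's inequality and $T-\mu\ge sV'd/2$ give the bound $O(d^{-1/2})$. Both estimates are uniform in $\mathbf x$.

For $n=\lfloor e^{T+1}\rfloor$ we conclude that $a_n^2\le1-\Phi(z')+o(1)$. By (2.3), $g_{dn}\le\frac d{d-1}a_n\le\varepsilon$ for large $d$. Let $z'\downarrow z$ and $V'\downarrow V$. ∎

### 6.2 Classification of tensor powers

Assume $\dim H(K)\ge2$ and fix $x_0\in D_0$. Define
$$
b(x)=K(x,x)-|K(x,x_0)|^2,\qquad c(x)=1-K(x,x),
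$$
$$
\omega(t)=\sup\Big\{\int b\,d\varrho:\ \int c\,d\varrho\le t\Big\},
$$
where $\varrho$ runs over finitely supported probability measures. Here $b(x)$ is the squared error at $x$ after one sample at $x_0$. We have $b_*:=\max b>0$. Mixing two point masses shows that $b_*t\le\omega(t)\le1$ for $0<t\le1$.

**Theorem 6.3.** *There is $L_0$ such that, whenever $L_0\le L\le d$,*
$$
\log n(\varepsilon,d)\asymp d\,\omega(L/d)\log\frac e{\omega(L/d)} .
$$
*Neither $L_0$ nor the implied constants depend on $\varepsilon$ or $d$.*

*Proof.* Put $E=L/d$ and $\omega=\omega(E)$.

*Upper bound.* Let $(\varrho,q)$ be $E$-admissible. By Lemma 5.2(a), $\int c\,d\varrho\le E$. By (2.2), $\sum_{k\ge2}\lambda_k\le\int b\,d\varrho\le\omega$. Using Lemma 5.2(a) again,
$$
w:=1-q_1\le(\sqrt\omega+\sqrt E)^2\le C\omega .
$$
Moreover $\sum_k\phi_M(q_k)\le(1+M)w$. Lemma 5.2(b) with $M=(1+\beta)\log(1/\omega)$ yields $\operatorname{Ent}(q)\le C\omega\log(e/\omega)$. Now apply Lemma 5.1 and Theorem 4.1.

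*Lower bound.* Choose $\varrho'$ with $\int c\,d\varrho'\le E$ and $\int b\,d\varrho'\ge\omega/2$. Put $\varrho=\frac34\delta_{x_0}+\frac14\varrho'$ and $q=\lambda(\varrho)/\operatorname{tr}W_\varrho$. Then
$$
\Delta(q\|\lambda)\le-\log(1-E/4)\le E/2 .
$$
By (2.4), $1-q_1\ge\frac3{16}\int b\,d\varrho'\ge\omega/12$.

Use this pair in all coordinates, with $\delta=1/2$ and $M=\log(12/\omega)$. Lemma 5.2(c) gives $\mu/M\ge d\omega/12\ge b_*L/12$. For $L\ge2$ we have $\ell\le\log32$. So for large $L_0$, Lemma 5.3 yields $\log n\ge\mu/2\ge d\omega M/24$. ∎

We recall the following notions from [18]. A problem is

- *polynomially tractable* if $n\le Cd^q\varepsilon^{-p}$, and *strongly* so if $q=0$;
- *quasi-polynomially tractable* if $n\le C\exp(t\log(ed)\log(e/\varepsilon))$;
- *weakly tractable* if $\log n=o(d+\varepsilon^{-1})$.

**Corollary 6.4.** *Let $K$ satisfy (P) and $\dim H(K)\ge2$. The problem for $K^{\otimes d}$ is not polynomially tractable, and exactly one of the following holds.*

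1. *$b\le Cc$ on $D$ for some $C$. Then it is quasi-polynomially tractable.*
2. *$b$ vanishes on $D_0$, but $b/c$ is unbounded on $D\setminus D_0$. Then it is weakly, but not quasi-polynomially, tractable.*
3. *$b$ does not vanish identically on $D_0$. Then $\mathcal C>0$, and the curse of dimensionality holds for every $\varepsilon\in(0,1)$.*

*Proof.* We have $\mathcal C>0$ exactly if the $k_x$, $x\in D_0$, are not all proportional. This is case 3, where Theorem 6.1 applies.

Otherwise $\Psi_K(0+)=0$. Concavity gives $d\,\Psi_K(L/d)\le\Psi_K(t)(d+L/t)$ for every $t>0$, which proves weak tractability.

If $c(x)>0$, then $\omega(t)\ge t\,b(x)/c(x)$ for $t\le c(x)$. Theorem 6.3 therefore gives, for $L\ge L_0$,
$$
\liminf_{d\to\infty}\frac{\log n(\varepsilon,d)}{\log d}\gtrsim L\sup_{D\setminus D_0}\frac bc .
$$
This excludes polynomial tractability in cases 1 and 2, and quasi-polynomial tractability in case 2.

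In case 1 we have $\omega(t)\le Ct$, so $\log n\lesssim L\log(ed/L)$ for $L_0\le L\le d$. For $L>d$, the choice $\tau=\tau_0$ in (1.1) gives $\log n\lesssim L$. Smaller $L$ are covered by monotonicity. ∎

### 6.3 Different factors

For arbitrary kernels $K_{d,1}\otimes\dots\otimes K_{d,d}$, $d\in\mathbb N$, put $\Sigma_d(\tau)=\sum_j\log Z_\tau(K_{d,j})$. Condition (P) is not assumed here.

**Theorem 6.5.** *For function values as well as for linear information, the problem is*

- *strongly polynomially tractable if and only if $\sup_d\Sigma_d(\tau)<\infty$ for some $\tau\in(0,1)$;*
- *polynomially tractable if and only if $\sup_d\Sigma_d(\tau)/\log(ed)<\infty$ for some $\tau\in(0,1)$;*
- *quasi-polynomially tractable if and only if $\sup_d\Sigma_d(1-\theta/\log(ed))<\infty$ for some $\theta\in(0,1)$.*

*Proof.* Sufficiency follows from Theorem 4.1.

For necessity, suppose that a kernel satisfies $n^{\rm lin}(\varepsilon)\le(A\varepsilon^{-2})^{1/r}$ for all $\varepsilon$, with $A\ge1$ and $0<r\le1$. Then $a_n^2\le An^{-r}$. Summation by parts and (2.2) give, for every $\varrho$,
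$$
\sum_kk^{r/2}\lambda_k\le1+\frac{Ar}2\sum_{n\ge1}n^{-1-r/2}\le3A .
$$
For $\tau=4/(4+r)$, Hölder's inequality yields $Z_\tau\le(3A)^\tau\zeta(2)^{1-\tau}\le3A$.

In the first two cases we can take $r$ fixed, with $A$ bounded or polynomial in $d$, respectively. In the third we can take $A$ bounded and $r=2/(t\log(ed))$ with $t\ge2$; note that $1-\tau\ge r/5$. Theorem 3.2 completes the proof. ∎

## 7 Examples

All kernels below are divided by the maximum of their diagonal. Suppose that $D_0$ consists of two points $x_0,x_1$. Then (2.4) shows that $\lambda_1\lambda_2$, and hence the entropy, is largest for equal weights. Thus
$$
\mathcal C=h\Big(\frac{1-|K(x_0,x_1)|}2\Big). \tag{7.1}
$$

### 7.1 The Legendre kernel

For $s>1$ consider, as in [21],
$$
K_s(x,y)=\sum_{k\ge0}\frac{\mathcal P_k(x)\mathcal P_k(y)}{1+(k(k+1))^s}
$$
on $[-1,1]$, with orthonormal Legendre polynomials $\mathcal P_k$. We have $\mathcal P_k(x)^2\le\mathcal P_k(\pm1)^2=k+\frac12$, strictly for $k=1$ and $|x|<1$. So (P) holds and $D_0=\{\pm1\}$. For every fixed $\varepsilon\in(0,1)$, Theorem 6.1 gives
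$$
n(\varepsilon,d)=e^{h(p_s)d+o(d)},\qquad p_s=\frac{\sum_{k\text{ odd}}w_k}{\sum_kw_k},\qquad w_k=\frac{2k+1}{1+(k(k+1))^s}.
$$
For $s=2$ the base is about $1.93$.

### 7.2 Sobolev type spaces

For the squared norm $\|f\|_2^2+\|f'\|_2^2$ on $[0,1]$, the kernel is a multiple of $\cosh(\min\{x,y\})\cosh(1-\max\{x,y\})$. Here $D_0=\{0,1\}$ and $K(0,1)=1/\cosh1$. By (7.1), $e^{\mathcal C}=1.59\ldots$.

For the squared norm $|f(0)|^2+\|f'\|_2^2$, the kernel is $(1+\min\{x,y\})/2$. Now $x_0=1$ and $b=c(1-c)\le c$. The tensor powers are therefore quasi-polynomially tractable, without any weights.

The intermediate case occurs for the fractional Brownian kernel $\frac12(x^\nu+y^\nu-|x-y|^\nu)$ on $[0,1]$, where $0<\nu<2$. We have $x_0=1$, $c(x)\asymp1-x$ and
$$
b(x)=(1-x)^\nu-(1-K(x,1))^2\sim(1-x)^\nu\qquad(x\to1).
$$
Hence $\omega(t)\asymp t^\alpha$ with $\alpha=\min\{\nu,1\}$, and Theorem 6.3 gives
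$$
\log n(\varepsilon,d)\asymp L^\alpha d^{1-\alpha}\log(ed/L),\qquad L_0\le L\le d .
$$
Quasi-polynomial tractability holds exactly for $\nu\ge1$.

Gaussian and Matérn kernels on an interval have constant diagonal, so Theorem 6.2 applies to their powers.

### 7.3 Weighted spaces

Let $\kappa\ne0$ be a continuous kernel satisfying (P), not necessarily normalized. Let $m=\max_x\kappa(x,x)$, attained on the set $D_0$. Write $\kappa_x=\kappa(\cdot,x)$ and
$$
\rho^2=\max_{\varrho\in\mathcal P(D_0)}\frac12\iint\|\kappa_x-\kappa_y\|^2\,d\varrho\,d\varrho .
$$

**Corollary 7.1.** *Let $K_j=(1+\gamma_j\kappa)/(1+\gamma_jm)$ with $\gamma_j=j^{-\alpha}$ and $0<\alpha\le1$. For fixed $\varepsilon\in(0,1)$ and both kinds of information,*
$$
\log n(\varepsilon,K_1\otimes\dots\otimes K_d)=(\rho^2+o(1))\,G_d,\qquad G_d:=\sum_{j\le d}\gamma_j\log\frac1{\gamma_j}.
$$

*Proof.* Interlacing gives $\lambda_{k+1}(K_j,\varrho)\le\gamma_j\lambda_k(\kappa,\varrho)$, so the $Z_{\tau_0}(K_j)$ are bounded. Also $G_d\gtrsim\log^2d$ and $\sum_{j\le d}\gamma_j=o(G_d)$. By Theorem 1.1 it suffices to prove the formula for $\Psi$.

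For the lower bound we may assume $\rho>0$. Take a finitely supported $\varrho\in\mathcal P(D_0)$ for which the expression defining $\rho^2$ has a value $\rho_1^2$ close to $\rho^2$. The vectors $q_j=\lambda(K_j,\varrho)$ form a $0$-admissible family. By (2.4), $1-q_{j,1}\ge\rho_1^2\gamma_j-O(\gamma_j^2)$. Lemmas 5.1 and 5.2(c) give $\Psi\ge(\rho_1^2-o(1))G_d$.

For the upper bound let $u$ be the element of least norm in the closed convex hull of $\{\kappa_x:x\in D_0\}$. Then $\|\kappa_x-u\|^2\le m-\|u\|^2=\rho^2$ on $D_0$. By compactness, for each $\eta>0$,
$$
\|\kappa_x-u\|^2\le\rho^2+\eta+C_\eta(m-\kappa(x,x))\qquad(x\in D).
$$

Let $(\varrho_j,q_j)$ be $L$-admissible, with divergences $\Delta^{(j)}$. The kernel $K_j$ has the feature vectors $(1,\sqrt{\gamma_j}\kappa_x)/\sqrt{1+\gamma_jm}$. Apply (2.2) to the line through $(1,\sqrt{\gamma_j}u)$ and use Lemma 5.2(a). This gives
$$
\sum_{k\ge2}\lambda_k\le(\rho^2+\eta)\gamma_j+C'_\eta\Delta^{(j)}.
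$$
A second use of Lemma 5.2(a) gives
$$
w_j:=1-q_{j,1}\le(1+\eta)(\rho^2+\eta)\gamma_j+C''_\eta\Delta^{(j)} .
$$
Lemma 5.2(b), applied for $k\ge2$ with $M=\log(1/\gamma_j)$, yields
$$
\operatorname{Ent}(q_j)\le w_j\log(e/\gamma_j)+\beta\Delta^{(j)}+C\gamma_j .
$$
Summing over $j$, we obtain $\Psi\le(1+\eta)(\rho^2+\eta)G_d+o(G_d)$. Let $\eta\to0$. ∎

For the unanchored Sobolev space with squared norm $|\int_0^1f|^2+\gamma_j^{-1}\|f'\|_2^2$, we have $D_0=\{0,1\}$ and $\rho^2=1/4$. The weights $\gamma_j=1/j$ thus give $\log n\sim\frac18\log^2d$.
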